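\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Ps}{P_{\mathrm{sum}}}

\title{Speed Scaling Under a Sum Power Constraint\\ with a General Convex Power Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs of unknown size arrive over time at speed-scalable servers that share one power budget. The objective is either flow time or flow time plus energy. Vaze and Nair obtained a constant competitive ratio for the power function $P(s)=s^\alpha$, $\alpha>1$. We consider every convex, strictly increasing $P$ with $P(0)=0$. Let $\alpha=\inf_{s>0}sP'(s)/P(s)$ and $q=\alpha/(\alpha-1)$. If $\alpha>1$, we give a deterministic non-clairvoyant algorithm that is $O(q)$-competitive for both objectives, without resource augmentation. For $P(s)=s^\alpha$ this order is optimal among non-clairvoyant algorithms, even randomized ones. If $\alpha=1$, no deterministic non-clairvoyant algorithm has a flow time ratio that is bounded over all budgets. A second algorithm has ratios $q^2$ and $q^2+q-1$ for the two objectives. For $\alpha\ge2$ these are at most $4$ and $5$, compared with the earlier bounds of $345$ and $693$ for $P(s)=s^\alpha$, $2\le\alpha\le3$.
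\end{abstract}

\section{Introduction}
Servers in a data center can change speed, but they draw on a common power supply. A server running at speed $s$ uses power $P(s)$, where $P$ is convex. Spreading the supply over many jobs therefore gives the most total speed, while concentrating it lets individual jobs leave sooner. We study how to balance these effects so as to minimize the {\it flow time} (the sum of the response times), or the {\it flow time + energy}. The flow time problem can also be read as dividing a block of processors among parallelizable jobs whose speedup function is $P^{-1}$.

Our algorithms are online and {\it non-clairvoyant}: they learn the size of a job only when it finishes. We compare them with an optimal offline algorithm $\opt$ that has the same power budget. We ask which power functions allow a constant competitive ratio, and how small that constant can be.

\medskip\noindent{\bf Prior Work}
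Write $q=\alpha/(\alpha-1)$. For $P(s)=s^\alpha$ with $\alpha>1$, Vaze and Nair \cite{VN} proved that sharing power equally among a fraction of the most recent jobs is constant competitive for both objectives. For $2\le\alpha\le3$, their bounds are $693$ with energy and $345$ without. As $\alpha\to1$, their bound with optimized parameters is cubic in $q$, up to logarithmic factors. Vaze \cite{Vaze} extended the approach to jobs that also have sequential phases.

Earlier, Edmonds \cite{Edm} showed that equal sharing is constant competitive for flow time, without extra resources, when the speedup curves are strictly sublinear. That hypothesis is of the same kind as our condition $\alpha>1$, so the qualitative fact that such a condition suffices for flow time is due to him. To our knowledge, his argument gives a bound exponential in $q$.

For general speedup curves, the known constant ratios need faster servers. LAPS \cite{EP} needs speed $1+\varepsilon$. The recent results of J\"ager, Lindermayr and Zondervan \cite{JLZ1,JLZ2}, which cover concave speedup curves, need speeds $2+\varepsilon$ and $1+\varepsilon$, respectively. For linear $P$, the flow time problem is single-machine scheduling, where the non-clairvoyant ratio grows with the number of jobs \cite{MPT,BELS}. On a single speed-scalable server, arbitrary power functions allow a constant ratio for flow time + energy when sizes are known \cite{BCP}, but not for deterministic algorithms when sizes are unknown \cite{CEL}.

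\medskip
Let $P$ be convex and strictly increasing with $P(0)=0$, and let $\alpha=\inf_{s>0}sP'(s)/P(s)$. We prove the following, for arbitrary arrival times and without resource augmentation.
\begin{itemize}
\item If $\alpha>1$, a new deterministic non-clairvoyant algorithm, \textsc{Sinking-LCFS}, is $O(q)$-competitive for both objectives (Theorem~\ref{thm:main}). This is our main result. It extends the main theorem of \cite{VN} beyond power laws and makes the dependence on $q$ linear.
\item For $P(s)=s^\alpha$ with $\alpha>1$, and for every budget, every randomized non-clairvoyant algorithm has ratio $\Omega(q)$ for both objectives (Theorem~\ref{thm:lower}). The optimal non-clairvoyant ratio in the model of \cite{VN} is therefore $\Theta(\alpha/(\alpha-1))$.
\item For flow time, a deterministic non-clairvoyant ratio that is bounded over all budgets exists if and only if $\alpha>1$ (Corollary~\ref{cor:iff}).
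\item The absolute constant in Theorem~\ref{thm:main} is large. We therefore begin with a simpler algorithm whose ratios, for $\alpha>1$, are $q^2$ for flow time and $q^2+q-1$ for flow time + energy (Theorem~\ref{thm:quad}).
\end{itemize}

\section{Problem Formulation}
We use the model of \cite{VN}. An input is a finite set of jobs. Job $j$ arrives at time $a_j\ge0$ and finishes once it has received $w_j>0$ units of work. The number of servers is unlimited, a job uses one server at a time, and preemption is free. If job $j$ runs at speed $s_j(t)$, the schedule must satisfy
\[
\Ps(t):=\sum_jP(s_j(t))\le\bp\qquad\text{for all }t.
\]
Let $n(t)$ be the number of jobs that have arrived and are unfinished. The flow time problem is
\begin{equation}\label{eq:flow}
\min\int n(t)\,dt,
\end{equation}
and the flow time + energy problem is
\begin{equation}\label{eq:energy}
\min\int\bigl(n(t)+\Ps(t)\bigr)\,dt.
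\end{equation}

Throughout, $P:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $P(0)=0$. Its inverse $S=P^{-1}$ is concave. Derivatives of convex and concave functions are right derivatives. The {\it exponent} of $P$ is
\[
\alpha=\inf_{s>0}\frac{sP'(s)}{P(s)}\ge1 .
\]
For example, $s^\alpha$ has exponent $\alpha$, while $s^2+s^3$ and $e^s-1-s$ have exponent $2$. When $\alpha>1$ we put $q=\alpha/(\alpha-1)$. The function $P(s)/s^\alpha$ is non-decreasing, or equivalently,
\begin{equation}\label{eq:S}
S(x)/x^{1/\alpha}\ \text{ is non-increasing in } x>0.
\end{equation}

\medskip\noindent{\bf Metric}
A non-clairvoyant algorithm knows $P$ and $\bp$, and observes only arrivals and completions. It is $\kappa$-competitive if its cost is at most $\kappa$ times that of $\opt$ on every input. For a randomized algorithm, we use the expected cost on an input fixed in advance. Let $n_o(t)$ and $\Ps^o(t)$ be the number of unfinished jobs and the total power of $\opt$. We write the cost of $\opt$ as $\int c_o(t)\,dt$, where
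\[
c_o=n_o\ \text{ for Problem \eqref{eq:flow}},\qquad c_o=n_o+\Ps^o\ \text{ for Problem \eqref{eq:energy}}.
\]
In the upper bounds, $\opt$ may be any feasible schedule of finite cost. We often omit the argument $t$. Sections \ref{sec:quad} and \ref{sec:main} assume $\alpha>1$.

\section{A Quadratic Bound with Small Constants}\label{sec:quad}

\subsection{Algorithm \textsc{Ranked-LCFS}}
Let $\Pi(n)=\bp$ for Problem \eqref{eq:flow}. For Problem \eqref{eq:energy}, let $\Pi(n)=\min\{\bp,\gamma n\}$ with $\gamma=(q-1)/q^2$. Rank the $n$ unfinished jobs by arrival time, with rank $1$ for the oldest and ties broken in a fixed order. The job of rank $i$ receives power
\[
\Pi(n)\,\frac{i^q-(i-1)^q}{n^q}.
\]
The total power is $\Pi(n)\le\bp$. These are the fractions of heSRPT \cite{BVH}, applied in order of arrival as in the ranked sharing rule of \cite{IKMP}.

\subsection{Potential Function}
Let $A(t)$ be the set of jobs unfinished by the algorithm, and let $r_j(t)$ be the rank of job $j$. Let $w_j^A(t)$ and $w_j^o(t)$ be its remaining sizes under the algorithm and under $\opt$. We use a potential of the type found in \cite{EP,GIK,VN}:
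\[
\Phi(t)=\sum_{j\in A(t)}\frac{(w_j^A(t)-w_j^o(t))^+}{S(\chi_{r_j(t)})},\qquad \chi_i=\frac{q\,\Pi(i)}{i}.
\]
The proofs of all lemmas are in the Appendix.

\begin{lemma}\label{lem:drift}
$\Phi$ has no upward jumps, and $d\Phi/dt\le c_o-n/q^2$ for almost every $t$.
\end{lemma}

\begin{theorem}\label{thm:quad}
Let $P$ have exponent $\alpha>1$. For every $\bp>0$, \textsc{Ranked-LCFS} is $q^2$-competitive for Problem \eqref{eq:flow} and $(q^2+q-1)$-competitive for Problem \eqref{eq:energy}.
\end{theorem}
\begin{proof}
The potential starts and ends at zero, so Lemma~\ref{lem:drift} gives $\int n\le q^2\int c_o$. In Problem \eqref{eq:energy}, the energy is at most $\gamma\int n$, and $(1+\gamma)q^2=q^2+q-1$.
\end{proof}

{\it Discussion:} The two ratios are $4$ and $5$ at $\alpha=2$, and $9/4$ and $11/4$ at $\alpha=3$. Both tend to $1$ as $\alpha\to\infty$. The next section removes a factor of $q$ as $\alpha\to1$, using a different algorithm and a different analysis.

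\section{A Linear Bound}\label{sec:main}

\subsection{Algorithm \textsc{Sinking-LCFS}}
Let $\pi=\bp$ for Problem \eqref{eq:flow} and $\pi=1$ for Problem \eqref{eq:energy}. For real $m>0$, define
\[
g(m)=m\,S\bigl(\min\{\pi,\bp/m\}\bigr),\qquad g(0)=0 .
\]
This is the total speed of $m$ servers that split the budget equally, with each limited to power $\pi$.

\begin{lemma}\label{lem:g}
The function $g$ is concave, $g(m)/m$ is non-increasing, and $g(m)/m^{1/q}$ is non-decreasing. Hence $0<g'(m)<\infty$ and $g(m)\le q\,m\,g'(m)$ for all $m\ge0$. The total speed of $\opt$ at time $t$ is at most $g(c_o(t))$.
\end{lemma}

The algorithm keeps a list, and inserts each job when it arrives. Let $\ell(t)$ be the length of the list, and let $e_j(t)$ be the work done on job $j$ by time $t$. Put
\[
\beta=\frac1{288q},\qquad m(t)=\beta\,\ell(t),\qquad V(t)=\int_0^tg'(m(\tau))\,d\tau .
\]

\noindent{\bf Scheduling:} The {\it priority} of a listed job $j$ is
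\[
v_j(t)=V(a_j)-e_j(t).
\]
A total share of $m(t)$ is handed out in decreasing order of priority, with at most $1$ per job and equal shares for tied jobs. Precisely, if $h_j$ listed jobs have priority above $v_j$, and $h_j'$ have priority equal to $v_j$ (counting $j$), the {\it share} of $j$ is
\[
u_j=\min\{1,(m-h_j)^+/h_j'\}.
\]

\noindent{\bf Speed:} Job $j$ runs at speed $u_j\,g(m)/m$.

\smallskip
\noindent{\bf Deletion:} A finished job stays on the list until the rule above gives it a positive share, and is deleted at that instant. At any one instant, insertions come before deletions. Deletions are made one at a time, and $m$ and the shares are recomputed after each.

\smallskip
No service is spent on finished jobs, and $n\le\ell$. The shares sum to $m$, so the total speed is $g(m)$. By convexity,
\begin{equation}\label{eq:power}
\Ps\le\sum_ju_j\,P\bigl(g(m)/m\bigr)=\min\{\pi m,\bp\},
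\end{equation}
so the schedule is feasible.

Priorities are continuous and non-increasing, tied jobs stay tied, and an arriving job has the highest priority. Therefore any two listed jobs satisfy
\begin{equation}\label{eq:order}
a_j\le a_i\quad\Longrightarrow\quad v_j\le v_i\ \text{ and }\ u_j\le u_i .
\end{equation}
Shares change only at insertions, deletions, and merges of tied groups, and there are finitely many of these. Thus $m$ and the $u_j$ are step functions, which we take to be right-continuous. A non-empty list is served at total speed at least $g(\beta)$, so $\int m<\infty$.

\begin{theorem}\label{thm:main}
Let $P$ have exponent $\alpha>1$. For every $\bp>0$, \textsc{Sinking-LCFS} is $C\frac{\alpha}{\alpha-1}$-competitive for each of Problems \eqref{eq:flow} and \eqref{eq:energy}. Here $C$ is an absolute constant, and $C=4.3\cdot10^5$ suffices.
\end{theorem}

{\it Discussion:} Without the term $e_j$, the priority rule favors the latest arrivals, as in \cite{EP,VN}. A few long recent jobs can then absorb service indefinitely. Without the term $V(a_j)$, the rule is Shortest Elapsed Time First \cite{KP}, and an old backlog can hold up many new jobs. With both terms, a job sinks below older jobs only as far as its own service carries it. The clock $V$ runs at the marginal speed of one extra server, which adapts the rule to the shape of $P$.

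Priorities that combine age and attained service appear, in another form, in \cite{FMR}. Our proof borrows the use of busy intervals from \cite{KP}, and the separation of jobs by relative age from \cite{FM}. We have not optimized $C$.

\subsection{Proof of Theorem \ref{thm:main}}
The goal is to show that $\int m=O(\int c_o)$. Let $R_i(t)=\int_{a_i}^tu_i(\tau)\,d\tau$, with $u_i=0$ after job $i$ is deleted. Then $\sum_iR_i(\infty)=\int m$.

The first lemma attaches an interval to each listed job. If that job has had little service, then most of the work in the interval goes to jobs that arrived within it.

\begin{lemma}\label{lem:interval}
Let job $i$ be on the list at time $t$. There is a time $b\le a_i$ with the following properties, where a job is called {\em new} if it arrives in $[b,t]$.
\begin{enumerate}
\item[(a)] $V(a_i)-V(b)\le e_i(t)$.
\item[(b)] Every new job $j$ has $e_j(t)\le V(t)-V(a_i)+e_i(t)$.
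\item[(c)] For every $H>0$,\quad $\displaystyle\sum_{j\ \mathrm{new}}e_j(t)\ge\int_b^t\min\{g(m),H\}\,d\tau-2HR_i(t)$.
\end{enumerate}
\end{lemma}

A listed job $i$ is {\it stale} at time $t$ if $t-a_i>36qR_i(t)$. A time $t$ is {\it critical} if the list is non-empty, at least half of its jobs are stale, and $c_o(t)\le m(t)/16$. For $\mu\ge0$, let
\[
X(\mu)=\int\bigl(g(c_o(t))-g(\mu)\bigr)^+dt .
\]
This bounds the work that $\opt$ does in excess of speed $g(\mu)$. The next two lemmas charge critical times to $X(\mu)$. The first applies when $m$ is moderately larger than $\mu$, and the second when it is much larger.

\begin{lemma}\label{lem:near}
For $\mu>0$, let $T$ be the set of critical times with $\mu\le m/4\le2q\mu$. Then
\[
\int_T\bigl(g(m/4)-g(m/16)\bigr)\,dt\le2X(\mu).
\]
\end{lemma}

\begin{lemma}\label{lem:far}
For $\mu\ge0$, let $T$ be the set of critical times with $m/4>(2q)^{16}\mu$. Then
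\[
\frac12\int_Tg(m)\,dt\le X(\mu)+g(\mu)\,\bigl|\{t:m(t)>128q\mu\}\bigr| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $k\in\mathbb Z$, let $\mu_k=\inf\{\mu\ge0:g'(\mu)\le2^{-k}\}$. We ignore indices with $\mu_k=\infty$. Since $g'$ is non-increasing and right-continuous, $\mu_k\le x$ holds exactly when $2^k\le1/g'(x)$. Hence
\begin{equation}\label{eq:geom}
\sum_{k:\,\mu_k\le x}2^k\le\frac2{g'(x)} .
\end{equation}
We have $(g(c)-g(\mu_k))^+=\int_0^cg'(x)\mathbf 1\{\mu_k\le x\}\,dx$, so \eqref{eq:geom} gives
\begin{equation}\label{eq:X}
\sum_k2^kX(\mu_k)\le2\int c_o .
\end{equation}
The {\it level} of a critical time is the integer $k$ with $2^{-k-1}<g'(m/4)\le2^{-k}$. At such a time, $\mu_k\le m/4$. The following four cases cover all times with $m>0$, and we bound the contribution of each to $\int m$.

\smallskip
Case i) $c_o>m/16$. These times contribute at most $16\int c_o$.

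\smallskip
Case ii) Fewer than half of the listed jobs are stale. Job $i$ can be listed and not stale only during $[a_i,a_i+36qR_i(\infty)]$. These times therefore contribute at most
\[
2\beta\cdot36q\sum_iR_i(\infty)=\frac14\int m .
\]

Case iii) The time is critical, of level $k$, and $m/4\le(2q)^{16}\mu_k$. Then $\mu_k>0$, and Lemma~\ref{lem:near} covers the time for one of the sixteen values $\mu=(2q)^l\mu_k$, $0\le l\le15$. For each of them, $X(\mu)\le X(\mu_k)$. By concavity,
\[
g(m/4)-g(m/16)\ge\frac{3m}{16}\,g'(m/4)\ge\frac3{32}\,2^{-k}m .
\]
By \eqref{eq:X}, the contribution over all levels is at most
\[
16\cdot\frac{64}3\sum_k2^kX(\mu_k)\le683\int c_o .
\]

Case iv) The time is critical, of level $k$, and $m/4>(2q)^{16}\mu_k$. Here $g(m)\ge(m/4)g'(m/4)\ge2^{-k-3}m$. By Lemma~\ref{lem:far}, the contribution over all levels is at most
\[
16\sum_k2^kX(\mu_k)+16\int\sum_{k:\,\mu_k<m/(128q)}2^kg(\mu_k)\,dt .
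\]
Put $x=m/(128q)$. By \eqref{eq:geom} and Lemma~\ref{lem:g}, the inner sum is at most $2g(x)/g'(x)\le2qx=m/64$. So this case contributes at most $32\int c_o+\frac14\int m$.

\smallskip
Adding the cases gives $\int m\le731\int c_o+\frac12\int m$, and hence $\int m\le1462\int c_o$. The flow time is at most $\int\ell=288q\int m$. In Problem \eqref{eq:energy}, the energy is at most $\int m$ by \eqref{eq:power}. In both problems the cost is at most $289\cdot1462\,q\int c_o\le4.3\cdot10^5\,q\int c_o$.
\end{proof}

\section{Lower Bounds}

\subsection{Power Laws}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $\alpha>1$ and $\bp>0$, with $P(s)=s^\alpha$, every randomized non-clairvoyant algorithm has competitive ratio at least $c\frac{\alpha}{\alpha-1}$ for each of Problems \eqref{eq:flow} and \eqref{eq:energy}.
\end{theorem}

The input consists of pairs of jobs of unequal size. An algorithm that cannot tell the two jobs apart wastes a little power. It can recover the loss by running the pair more slowly, but smaller pairs then keep the budget occupied for a long time.

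Put $\epsilon=\alpha-1$, and assume $\epsilon<1/160$. Let $N=\lceil\bp\rceil$. Measure speeds and sizes in units of $(\bp/N)^{1/\alpha}$, so that the constraint becomes $\sum_js_j^\alpha\le N$. Let $r=1-160\epsilon$, and define $M>1$ by
\[
41^\epsilon(1-1/M)=r .
\]

Fix large integers $B$ and $D$. Split $[0,1)$ into $B$ equal sibling {\it blocks} of depth $0$. In a block of depth $d<D$, the first $1/M$ of its length is its {\it window}. The rest is split into $B$ equal sibling blocks of depth $d+1$. Blocks of depth $D$ have no window. The windows are disjoint, and the blocks of depth $d$ have total length $(1-1/M)^d$.

At the start of each window, $N$ pairs of jobs arrive. If the window has length $\omega$, the two jobs of a pair have sizes $x\omega$ and $3x\omega$, where $x=(1+3^\alpha)^{-1/\alpha}$. An independent fair coin for each pair decides which of its jobs is the smaller.

Fix a deterministic non-clairvoyant algorithm that finishes all jobs. For a given pair, let $\mathbf s(t)\in\mathbb R^2$ be its vector of speeds, and let $\Gamma=\int\|\mathbf s(t)\|_\alpha\,dt$.

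\begin{lemma}\label{lem:pair}
There is an absolute constant $\epsilon_0\in(0,1/160)$ such that the following holds for $\epsilon\le\epsilon_0$. For a pair whose window has length $\omega$, we always have $\Gamma\ge\omega$, and with probability at least $1/2$ we have $\Gamma^\alpha\ge e^{\epsilon/5}\omega^\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $\epsilon>\epsilon_0$, then $q$ is bounded and the trivial lower bound of $1$ suffices. So let $\epsilon\le\epsilon_0$.

Running every pair at speeds $x$ and $3x$ is feasible, and finishes the pair at the end of its window. This schedule has flow time at most $2N$ and, in the original units, energy at most $\bp\le N$. Thus $\opt$ costs at most $3N$ for every outcome of the coins. By averaging over the random choices of the algorithm, it suffices to bound from below the expected flow time $\mathbb E F$ of each deterministic algorithm that finishes all jobs.

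Define a price of power $\lambda(t)$ as follows. On windows of depth $d$ it equals
\[
\lambda_d=\frac M\epsilon\,41^{\epsilon d}.
\]
On blocks of depth $D$ it equals $M^\epsilon\lambda_D$, and from time $1$ on it is zero. The integral of $\lambda$ over all windows of depth $d$ is $r^d/\epsilon$. Its integral over all blocks of depth $D$ is $M^{1+\epsilon}r^D/\epsilon$.

The {\it charge} $Y$ of a pair is the flow time of its two jobs plus $\int\lambda\|\mathbf s\|_\alpha^\alpha\,dt$. The power constraint gives
\begin{equation}\label{eq:lagr}
F\ge\sum_{\text{pairs}}Y-N\int\lambda\,dt .
\end{equation}
Consider a block of depth $d<D$ whose window has length $\omega$. Inside it, the windows of any one depth have total length at most $\omega$, and the blocks of depth $D$ have total length at most $M\omega$. Hence
\begin{equation}\label{eq:block}
\int_{\text{block}}(\lambda_d/\lambda)^{1/\epsilon}\,dt\le\omega\sum_{l\ge0}41^{-l}=\frac{41}{40}\,\omega .
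\end{equation}

Let $G=\lceil2\lambda_D\rceil$, and take $B>G$. Call a pair {\it good} if its block is followed by at least $G$ siblings. Fix a good pair of depth $d$, and let $Z$ be the indicator of the event $\Gamma^\alpha\ge e^{\epsilon/5}\omega^\alpha$. We claim that
\begin{equation}\label{eq:charge}
Y\ge\lambda_d\,\omega\Bigl(1+\frac{\epsilon Z}5-\frac\epsilon{40}-4\epsilon^2d\Bigr).
\end{equation}
If the pair outlasts the next $G$ siblings, its flow time is at least $GM\omega\ge2\lambda_d\omega$, and \eqref{eq:charge} holds. Otherwise it finishes in the $h$-th block after its own, for some $0\le h\le G$. Its flow time is then at least $hM\omega=\lambda_d\omega\,\epsilon\eta h$, where $\eta=41^{-\epsilon d}\le1$. Apply H\"older's inequality on these $h+1$ blocks, followed by \eqref{eq:block}, Lemma~\ref{lem:pair} and $e^y\ge1+y$:
\[
\int\lambda\|\mathbf s\|_\alpha^\alpha\,dt
\ge\lambda_d\,\Gamma^\alpha\Bigl(\frac{41}{40}(h+1)\omega\Bigr)^{-\epsilon}
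\ge\lambda_d\,\omega\Bigl(1+\frac{\epsilon Z}5-\frac\epsilon{40}-\epsilon\ln(h+1)\Bigr).
\]
Since $\ln(\eta(h+1))\le\eta(h+1)-1\le\eta h$, we have $\eta h-\ln(h+1)\ge\ln\eta\ge-4\epsilon d$. Adding the flow time proves \eqref{eq:charge}.

At each depth, a fraction $1-G/B$ of the pairs is good, and the other pairs have $Y\ge0$. Using $\mathbb EZ\ge1/2$ in \eqref{eq:lagr} and \eqref{eq:charge}, we get
\[
\frac{\mathbb EF}N\ge\frac1\epsilon\sum_{d<D}r^d\Bigl[\Bigl(1-\frac GB\Bigr)\Bigl(1+\frac{3\epsilon}{40}-4\epsilon^2d\Bigr)-1\Bigr]-\frac{M^{1+\epsilon}r^D}\epsilon .
\]
Let $B\to\infty$, and then $D\to\infty$. The right side tends to
\[
\sum_{d\ge0}r^d\Bigl(\frac3{40}-4\epsilon d\Bigr)=\frac1{1-r}\Bigl(\frac3{40}-\frac{4\epsilon r}{1-r}\Bigr)\ge\frac1{3200\,\epsilon}.
\]
The competitive ratio is therefore at least $1/(9600\epsilon)=(q-1)/9600$.
\end{proof}

\subsection{General Power Functions}
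The next result adapts the single-machine adversary of Motwani, Phillips and Torng \cite{MPT}.

\begin{theorem}\label{thm:general}
Let $P$ have exponent $\alpha\ge1$, and let $k\ge2$ be an integer with $\alpha-1<1/(2k^3)$. There is a budget $\bp$ for which every deterministic non-clairvoyant algorithm has competitive ratio at least $k/8$ for Problem \eqref{eq:flow}.
\end{theorem}
\begin{proof}
Put $\epsilon=1/(2k^3)$ and $\delta=1/(2k^2)$. Choose $s_0>0$ with $s_0P'(s_0)\le(1+\epsilon)P(s_0)$, and set $\bp=P(s_0)$. Rescale so that $s_0=\bp=1$. Since $1\le P'(1)\le1+\epsilon$, the tangent at $1$ gives $P(s)\ge s-\epsilon$. Hence $n$ jobs have total speed at most $1+\epsilon n$, while a single job can run at speed $1$.

Release $k$ jobs at time $0$. Let $e_j$ be the work that the algorithm does on job $j$ by time $1$ if no job finishes, and give job $j$ size $e_j+\delta$. Then release one job of size $\delta$ at each of the times $1,1+\delta,\dots,1+k-\delta$.

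The first $k$ jobs have total size at most $1+\epsilon k+k\delta\le1+1/k$. Without the largest of them, the total is at most $(1+1/k)(1-1/k)\le1$. An offline schedule can finish those $k-1$ jobs by time $1$, serve each later job on arrival, and finish the largest job by time $k+3$. Its flow time is at most $(k-1)+k+(k+3)\le4k$.

Let $F$ be the flow time of the algorithm, and suppose $F<k^2/2$. For $t\in[1,1+k]$, at least $t-1$ work arrives in $[1,t]$, and the algorithm does at most $t-1+\epsilon F$ work there. Its remaining work at time $t$ is thus at least $k\delta-\epsilon F\ge k\delta/2$. No job has more than $\delta$ work left, so $n(t)\ge k/2$ throughout $[1,1+k]$. This contradicts $F<k^2/2$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:general} together give the following characterization.

\begin{corollary}\label{cor:iff}
For Problem \eqref{eq:flow}, let $\kappa(P)$ be the supremum, over all budgets $\bp$, of the best deterministic non-clairvoyant competitive ratio. Then $\kappa(P)$ is finite if and only if $\alpha>1$. In that case it is $\Omega(q^{1/3})$ and $O(q)$, with absolute constants.
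\end{corollary}

\begin{remark}
Corollary~\ref{cor:iff} also holds for Problem \eqref{eq:energy}, if the infimum defining $\alpha$ is restricted to speeds with $P(s)<1$. For the upper bound, Lemma~\ref{lem:g} with $\pi=1$ uses \eqref{eq:S} only on $(0,1]$. For the lower bound, the budget chosen in Theorem~\ref{thm:general} is then below $1$. The offline schedule therefore has energy at most its flow time, and the ratio is at least $k/16$.
\end{remark}

\section{Conclusions}
For flow time under a sum power constraint, the exponent $\alpha=\inf_s sP'(s)/P(s)$ decides whether deterministic non-clairvoyant scheduling has a competitive ratio that is bounded over all budgets. When $\alpha>1$, a ratio of $O(\alpha/(\alpha-1))$ is achievable with or without the energy term. For power laws, no non-clairvoyant algorithm improves on this order.

Two gaps remain. For an individual $P$ that is not a power law, our upper and lower bounds are only polynomially related. Also, the constant in Theorem~\ref{thm:main} is large, so Theorem~\ref{thm:quad} gives the better bound unless $\alpha$ is very close to $1$.

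\begin{thebibliography}{99}
\bibitem{BCP} N.~Bansal, H.-L. Chan, and K.~Pruhs. Speed scaling with an arbitrary power function. In {\em SODA}, 2009.
\bibitem{BVH} B.~Berg, R.~Vesilo, and M.~Harchol-Balter. heSRPT: Optimal scheduling of parallel jobs with known sizes. {\em SIGMETRICS Performance Evaluation Review}, 47(2):18--20, 2019.
\bibitem{BELS} S.~Bruchhold, F.~Eberle, A.~Lindermayr, and M.~Skutella. Deterministic nonclairvoyant flow-time scheduling. arXiv:2612.39076.
\bibitem{CEL} H.-L. Chan, J.~Edmonds, T.-W. Lam, L.-K. Lee, A.~Marchetti-Spaccamela, and K.~Pruhs. Nonclairvoyant speed scaling for flow and energy. In {\em STACS}, 2009.
\bibitem{Edm} J.~Edmonds. Scheduling in the dark. {\em Theoretical Computer Science}, 235(1):109--141, 2000.
\bibitem{EP} J.~Edmonds and K.~Pruhs. Scalably scheduling processes with arbitrary speedup curves. {\em ACM Transactions on Algorithms}, 8(3), Article 28, 2012.
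\bibitem{FMR} H.~Feng, V.~Misra, and D.~Rubenstein. PBS: A unified priority-based scheduler. In {\em SIGMETRICS}, 2007.
\bibitem{FM} K.~Fox and B.~Moseley. Online scheduling on identical machines using SRPT. In {\em SODA}, 2011.
\bibitem{GIK} A.~Gupta, S.~Im, R.~Krishnaswamy, B.~Moseley, and K.~Pruhs. Scheduling heterogeneous processors isn't as easy as you think. In {\em SODA}, 2012.
\bibitem{IKMP} S.~Im, J.~Kulkarni, K.~Munagala, and K.~Pruhs. SelfishMigrate: A scalable algorithm for non-clairvoyantly scheduling heterogeneous processors. In {\em FOCS}, 2014.
\bibitem{JLZ1} S.~J\"ager, A.~Lindermayr, and B.~Zondervan. Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545.
\bibitem{JLZ2} S.~J\"ager, A.~Lindermayr, and B.~Zondervan. Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681.
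\bibitem{KP} B.~Kalyanasundaram and K.~Pruhs. Speed is as powerful as clairvoyance. {\em Journal of the ACM}, 47(4):617--643, 2000.
\bibitem{MPT} R.~Motwani, S.~Phillips, and E.~Torng. Nonclairvoyant scheduling. {\em Theoretical Computer Science}, 130(1):17--47, 1994.
\bibitem{Vaze} R.~Vaze. Scheduling for multi-phase parallelizable jobs. arXiv:2205.00518.
\bibitem{VN} R.~Vaze and J.~Nair. Speed scaling with multiple servers under a sum power constraint. arXiv:2108.06935.
\end{thebibliography}

\appendix

\section{}
\begin{proof}[Proof of Lemma \ref{lem:drift}]
An arrival adds a zero term and changes no rank. A departure can only lower ranks, and $1/S(\chi_i)$ is non-decreasing in $i$. So $\Phi$ has no upward jumps.

Let $n\ge1$, and put $\theta_i=(i^q-(i-1)^q)/(qn^{q-1})$. Then $\sum_{i=1}^n\theta_i=n/q$ and $\theta_i\le(i/n)^{q-1}\le1$. In particular, $i/n\ge\theta_i^{\alpha-1}$. The job of rank $i$ receives power $\theta_i\chi_n$. Since $\Pi$ is non-decreasing,
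\[
\theta_i\chi_n\ge\theta_i\,\frac in\,\chi_i\ge\theta_i^\alpha\chi_i .
\]
By \eqref{eq:S}, its speed is at least $\theta_iS(\chi_i)$.

If $\opt$ has finished this job, its term in $\Phi$ has derivative at most $-\theta_i$. Otherwise, let $y$ be the power that $\opt$ gives it. By \eqref{eq:S},
\[
\frac{S(y)}{S(\chi_i)}\le\frac{S(y)}{S(\chi_n)}\le\max\{1,(y/\chi_n)^{1/\alpha}\}\le1+\frac y{\alpha\chi_n}.
\]
The term then has derivative at most $1+y/(\alpha\chi_n)-\theta_i$. This bound is non-negative, so it also holds while the positive part is zero. Summing over the jobs,
\[
\frac{d\Phi}{dt}\le-\frac nq+n_o+\frac{\Ps^o}{\alpha\chi_n}.
\]
If $\Pi(n)=\bp$, the last term is at most $n/(\alpha q)=n/q-n/q^2$. Otherwise we are in Problem \eqref{eq:energy} with $\alpha\chi_n=\alpha q\gamma=1$, and the last term equals $\Ps^o$. The claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:g}]
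The function $g$ is the minimum of the concave functions $mS(\pi)$ and $mS(\bp/m)$. The ratio $g(m)/m=S(\min\{\pi,\bp/m\})$ is non-increasing. For $m\le\bp/\pi$, the function $g$ is linear. For $m\ge\bp/\pi$, we have $g(m)/m^{1/q}=\bp^{1/\alpha}S(x)/x^{1/\alpha}$ with $x=\bp/m\le\pi$. By \eqref{eq:S}, $g(m)/m^{1/q}$ is therefore non-decreasing on both ranges. Differentiating gives $g(m)\le qmg'(m)$. Also $g'(0)=S(\pi)$ is finite.

Suppose $n_o\ge1$. By concavity of $S$, and since $c_o\ge n_o$, the total speed of $\opt$ is at most
\[
n_oS(\Ps^o/n_o)\le c_oS(\Ps^o/c_o).
\]
We have $\Ps^o/c_o\le\bp/c_o$. We also have $\Ps^o/c_o\le\pi$, because $c_o\ge1$ in Problem \eqref{eq:flow} and $c_o\ge\Ps^o$ in Problem \eqref{eq:energy}. So the total speed is at most $g(c_o)$.
\end{proof}

\section{}
\begin{proof}[Proof of Lemma \ref{lem:interval}]
By \eqref{eq:order}, a job $j$ with $a_i\le a_j\le t$ keeps priority at least $v_i(t)$ while it is listed, up to time $t$. Hence $e_j(t)\le V(a_j)-v_i(t)$, which gives the bound in (b) for these jobs.

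Call a time $\tau\in[a_i,t)$ {\it crowded} if the jobs that arrived strictly before $a_i$ have total share more than $2m(\tau)u_i(\tau)$. At any other time in $[a_i,t)$, the jobs that arrived at or after $a_i$ have total speed at least
\begin{equation}\label{eq:uncrowded}
g(m)(1-2u_i)^+\ge\min\{g(m),H\}-2Hu_i .
\end{equation}
If no time is crowded, then $b=a_i$ satisfies the lemma.

Otherwise, let $t_1\in(a_i,t]$ be the supremum of the crowded times, and put $\theta=v_i(t_1)$. All times just before $t_1$ are crowded. At those times $u_i>0$ by \eqref{eq:order}, and $u_i<1/2$ because the shares sum to $m$. Since $u_i<1$, jobs of lower priority than $i$ have share zero. So, just before $t_1$, job $i$ is tied with a set $J$ of jobs that arrived strictly before $a_i$, where
\begin{equation}\label{eq:J}
|J|>2m(t_1^-).
\end{equation}
Call a listed job {\it high} if its priority exceeds $\theta$, and {\it low} otherwise. The common priority of the jobs in $J$ decreases strictly to $\theta$ as $\tau\uparrow t_1$. Each of them is therefore high from its arrival until $t_1$.

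\smallskip
{\it Choice of $b$.} Before $t_1$, the list and its labels pass through a finite sequence of states, some of which last zero time. Each step is one insertion, one deletion, or the relabelling of all jobs whose priority has just reached $\theta$. At a given instant, relabelling comes first.

Call a state {\it open} if the number of high jobs is at most $\beta$ times the length of the list. The initial empty state is open. By \eqref{eq:J}, the state just before $t_1$ is not. In a state that is not open, low jobs have share zero, so they are neither served nor deleted.

Take the last open state before $t_1$. Suppose it has $\ell_0$ jobs, of which $k\le\beta\ell_0$ are high. Let $b<t_1$ be the time of the step that ends it. That step deletes at most one low job. No other low job is deleted before $t_1$, and each later state before $t_1$ contains a high job. Hence $\ell(\tau)\ge\ell_0-k\ge\ell_0/2$ on $[b,t_1)$, and so
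\begin{equation}\label{eq:k}
m(\tau)\ge k/2\qquad\text{for }\tau\in[b,t_1).
\end{equation}
If $b>a_i$, all jobs of $J$ would be high in the last open state. Then $k\ge|J|$, which contradicts \eqref{eq:J} and \eqref{eq:k}. Thus $b\le a_i$.

\smallskip
{\it Parts (a) and (b).} Some job is high at time $b$, so $V(b)>\theta=V(a_i)-e_i(t_1)$. This gives (a).

Only high jobs are served during $[b,t_1)$. In that interval, a job $j$ with $a_j\le a_i$ therefore receives work at most
\begin{equation}\label{eq:cap}
(V(a_j)-\theta)^+\le e_i(t_1).
\end{equation}
If $b\le a_j<a_i$, then \eqref{eq:cap} gives $e_j(t_1)\le e_i(t_1)$, and \eqref{eq:order} then gives $e_j(t)\le e_i(t)$. This completes (b).

\smallskip
{\it Part (c).} Let $W\ge0$ be the work done on new jobs during $[b,t_1)$. A job that arrived before $b$ and is served in this interval is one of the $k$ high jobs of the last open state. By \eqref{eq:cap},
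\[
W\ge\int_b^{t_1}g(m)\,d\tau-k\,e_i(t_1).
\]
We claim that
\begin{equation}\label{eq:first}
W\ge\int_b^{t_1}\min\{g(m),H\}\,d\tau-2HR_i(t_1).
\end{equation}
This is immediate if $k=0$. Otherwise put $\sigma=g(k/2)$. By \eqref{eq:k} and Lemma~\ref{lem:g}, we have $g(m)\ge\sigma$ and $g(m)/m\le2\sigma/k$ on $[b,t_1)$. The second bound gives $k\,e_i(t_1)\le2\sigma R_i(t_1)$. With $\rho=\min\{1,H/\sigma\}$,
\[
W\ge\rho W\ge\int_b^{t_1}\rho\,g(m)\,d\tau-2\rho\sigma R_i(t_1).
\]
Since $\rho\,g(m)\ge\min\{g(m),H\}$ and $\rho\sigma\le H$, this proves \eqref{eq:first}. No time in $[t_1,t)$ is crowded, so adding the integral of \eqref{eq:uncrowded} over that interval gives (c).
\end{proof}

\section{}
\begin{proof}[Proof of Lemma \ref{lem:near}]
Define
\[
z(\tau)=\max\bigl\{\mu,\min\{m(\tau)/4,\,2q\mu\}\bigr\},\qquad f=g(z)-g(c_o),
\]
and put $\Delta=g(2z)-g(z)$ and $H=g(4q\mu)$. By Lemma~\ref{lem:g}, $\Delta\ge(2^{1/q}-1)g(z)\ge g(z)/(2q)$. Since $z\ge\mu$ and $2z\le4q\mu$, concavity gives
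\begin{equation}\label{eq:H}
H\le g(z)+\frac{4q\mu-z}z\,\Delta\le6q\Delta\qquad\text{at all times.}
\end{equation}

We first show that for each $t\in T$ there is $b<t$ with $\int_b^tf<0$. Put $\bar m=m(t)$. Let $i$ be a job with the latest arrival time among those that are stale at $t$. Write $R=R_i(t)$, and take $b$ from Lemma~\ref{lem:interval}. All jobs that are stale at $t$ are listed throughout $[a_i,t]$. Together with $\mu\le\bar m/4\le2q\mu$, this gives
\begin{equation}\label{eq:range}
m\ge\bar m/2,\qquad \bar m/8\le z\le m/2\qquad\text{on }[a_i,t].
\end{equation}

Let $W$ be the work done on new jobs by time $t$. On $[a_i,t]$, we have $\min\{g(m),H\}\ge g(2z)=g(z)+\Delta$. On $[b,a_i]$, we have
\[
\min\{g(m),H\}\ge g(z)-\mu g'(m).
\]
Indeed, if $m\ge\mu$ then $z\le m$. If $m<\mu$, then $z=\mu$ and $g(\mu)\le g(m)+\mu g'(m)$. Parts (a) and (c) of Lemma~\ref{lem:interval} now give
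\begin{equation}\label{eq:Wlow}
W\ge\int_b^tg(z)+\int_{a_i}^t\Delta-\mu\,e_i(t)-2HR .
\end{equation}

The new jobs that $\opt$ has finished by time $t$ have total size at most $\int_b^tg(c_o)$. There are at most $n_o(t)\le\bar m/16$ other new jobs, and part (b) bounds the work done on each. By \eqref{eq:range} and concavity,
\[
\frac{\bar m}{16}\,g'(m)\le\frac z2\,g'(2z)\le\frac\Delta2\qquad\text{on }[a_i,t].
\]
Hence
\begin{equation}\label{eq:Whigh}
W\le\int_b^tg(c_o)+\frac12\int_{a_i}^t\Delta+\frac{\bar m}{16}\,e_i(t).
\end{equation}

By \eqref{eq:range}, $e_i(t)\le R\,g(\bar m/2)/(\bar m/2)\le2HR/\bar m$. Since $\mu\le\bar m/4$, it follows that $(\mu+\bar m/16)e_i(t)\le HR$. Combining this with \eqref{eq:H}, \eqref{eq:Wlow} and \eqref{eq:Whigh}, and using that $i$ is stale,
\[
\int_b^tf\le3HR-\frac12\int_{a_i}^t\Delta\le H\Bigl(3R-\frac{t-a_i}{12q}\Bigr)<0 .
\]

Extending this interval slightly to the right, we place each $t\in T$ in an open interval $I$ with $\int_If^+\le\int_If^-$, where $f^-=(-f)^+$. Any compact subset $K$ of $T$ has a finite cover by such intervals. In a minimal such cover, no point lies in more than two intervals. Therefore $\int_Kf^+\le2\int f^-$, and $\int f^-\le X(\mu)$ because $z\ge\mu$. Taking the supremum over $K$ gives $\int_Tf^+\le2X(\mu)$. Finally, on $T$ we have $z=m/4$ and $c_o\le m/16$, so $f\ge g(m/4)-g(m/16)$ there.
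\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}]
The set $U=\{t:m(t)>128q\mu\}$ contains $T$ and is a finite union of intervals. Let $[a,a')$ be a maximal one. Just before time $a$, the length of the list is at most
\[
128q\mu/\beta=36864\,q^2\mu\le(2q)^{16}\mu .
\]
At a time $t\in T\cap[a,a')$, fewer than $m/4$ listed jobs therefore arrived before $a$. Also, at most $m/16$ jobs are unfinished by $\opt$. Each share is at most $1$, so a total share of at least $m/2$ goes to jobs that arrived at or after $a$ and that $\opt$ has already finished. These jobs are served at total speed at least $g(m)/2$.

The jobs that arrive at or after $a$ and that $\opt$ finishes before $a'$ have total size at most $\int_a^{a'}g(c_o)$. Summing over the maximal intervals,
\[
\frac12\int_Tg(m)\le\int_Ug(c_o)\le X(\mu)+g(\mu)|U| .\qedhere
\]
\end{proof}

\section{}
\begin{proof}[Proof of Lemma \ref{lem:pair}]
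By scaling, take $\omega=1$. List the smaller job first. The work done on the pair traces a path from $(0,0)$ to $(x,3x)$, and $\Gamma$ is the length of this path in the $\ell_\alpha$ norm. Thus $\Gamma\ge\|(x,3x)\|_\alpha=1$.

Condition on the coins of all other pairs. The algorithm acts identically for both values of this pair's coin until one of its two jobs has received work $x$. For at least one of the two values, that job is the smaller one. The path then passes through a point $(x,y)$ with $y\le x$, and
\[
\Gamma\ge\|(x,y)\|_\alpha+(3x-y)\ge\|(x,x)\|_\alpha+2x=(2+2^{1/\alpha})\,x .
\]
So, with probability at least $1/2$,
\[
\ln\Gamma^\alpha\ge\psi(\alpha):=\alpha\ln(2+2^{1/\alpha})-\ln(1+3^\alpha).
\]
We have $\psi(1)=0$ and $\psi'(1)=\frac34\ln\frac43>\frac15$. Hence $\psi(1+\epsilon)\ge\epsilon/5$ for all sufficiently small $\epsilon>0$.
\end{proof}

\end{document}
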